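# Optimal rates and an exact minimax constant for image estimators based on marked bins

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compact "image" $S\subset\mathbb R^d$, $d\ge2$, is to be recovered from $n$ random points falling in it. Baíllo and Cuevas (2006) showed that the union of the bins marked by the sample converges in measure at any rate $n^{-s}$ with $s<(\gamma+1)/(d+\gamma)$, where $\gamma$ describes the decay of the density. We show that a pruned version of this estimator reaches the limiting exponent under weaker assumptions. This rate is minimax, and no deterministic bin width allows the original estimator to attain it. The result extends to fractal borders. For densities bounded away from zero and infinity we then assume only that $S$ has bounded perimeter. In that case we find the minimax risk with its exact asymptotic constant, and attain it with a fully automatic estimator.

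*Keywords:* Support estimation; marked bins; minimax risk; exact constant; finite perimeter.

*AMS Classification:* 62G05 (62C20, 62H35)

## 1 Introduction

Suppose that all we can see of a black figure $S\subset\mathbb R^d$ is a sample $X_1,\dots,X_n$ from a distribution $F$ with support $S$. No observation comes from the white background, so a region without points may be a real hole or an accident of sampling. We ask how accurately $S$ can be recovered when little is assumed about its border.

The classical all-purpose estimator is the union of balls of Devroye and Wise (1980); see Biau, Cadre and Pelletier (2008) for its asymptotic risk at a fixed regular density. Minimax rates for borders with a Lipschitz or smoother parametrization are given by Korostelev and Tsybakov (1993) and, through entropy bounds, by Mammen and Tsybakov (1995). Härdle, Park and Tsybakov (1995) treat planar boundary fragments when the density vanishes at the border, and Klemelä (2004) studies penalized estimators. For Hölder densities, Patschkowski and Rohde (2016) obtain the minimax rate up to a logarithmic factor. An asymptotically efficient estimator is known for monotone planar borders under the Hausdorff distance (Korostelev, Simar and Tsybakov 1995).

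Our starting point is the *H-shape* of Ray Chaudhuri *et al.* (1999), formed by the bins of width $h$ that contain an observation. The main rate result for it is Theorem 1(b) of Baíllo and Cuevas (2006). They assume that $O(h^{1-d})$ bins meet $\partial S$, that the density is bounded, and that small balls have mass at least of order $\epsilon^{d+\gamma}$ inside $S$. The error is weighted by a measure giving mass $O(\epsilon^{d+\gamma})$ to balls centered on $\partial S$. For $h=n^{-\delta}$ and $\delta<1/(d+\gamma)$ they obtain the order $O_P(n^{-\delta(\gamma+1)})$. Later Singh, Scott and Nowak (2009, Remark 3) gave the Hausdorff rate $(\log n/n)^{1/(d+\gamma)}$ for the same estimator, for sets without thin parts and under a pointwise lower bound on the density.

We improve that theorem in two ways, each time by adding to the H-shape some of its empty bins. Section 2 establishes the rate $n^{-(\gamma+1)/(d+\gamma)}$, with no logarithmic factor, as a particular case of a result for borders of any box dimension. It also contains a matching lower bound and a data-driven bin width. In Section 3, for $\gamma=0$, the bin count is replaced with a bound on the perimeter, and the minimax risk is determined up to a factor $1+o(1)$. We know of no earlier exact constant for this problem. Section 4 contains some final comments.

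## 2 Estimation under a Box-Counting Condition. The Pruned H-Shape

Let $d\ge2$ and let $X_1,\dots,X_n$ be i.i.d. with distribution $F$, Lebesgue density $f$ and compact support $S$. Denote by $\mathcal P(h)$ the partition of $\mathbb R^d$ into bins $\prod_{i=1}^d[j_ih,(j_i+1)h)$ with integer indices $j_i$. A bin is *marked* if it contains an observation and *blank* otherwise. The H-shape $S_n=S_n(h)$ is the union of the marked bins. For a Borel measure $\mu$ we write $d_\mu(S',S)=\mu(S'\Delta S)$. The closed ball with center $x$ and radius $\epsilon$ is $B(x,\epsilon)$, and $w_d=\mathrm{Leb}(B(0,1))$.

In this section $S\subseteq[0,1]^d$ and $0<h\le1$. Let $J$ be the least integer with $2^Jh>1$. For $0\le k\le J$, a *cube of level $k$* is an element of $\mathcal P(2^kh)$ contained in $[0,2^Jh)^d$. These cubes form a tree in which every cube of positive level has $2^d$ children. Give the score $V=1$ to the blank bins and $V=0$ to the marked ones, and proceed upwards by

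$$V(Q)=\max\Big\{0,\ \sum_{Q'\text{ child of }Q}V(Q')-1\Big\}.$$

The *pruned H-shape* is

$$\tilde S_n=\tilde S_n(h)=\bigcup\{Q:V(Q)=0\}\supseteq S_n .$$

Thus a blank bin stays white only if it is accompanied by enough others at every scale. This is a form of the bottom-up pruning of dyadic trees (Donoho 1997), which Scott and Nowak (2006) applied to minimum volume sets under a box-counting condition. The same recursion appears in statistical physics (Derrida and Retaux 2014).

### 2.1 Shape and mass restrictions

Fix $D\in[d-1,d)$, $\gamma,\beta\ge0$ and $L,m,M>0$. We use the following conditions.

**(B$_D$)** For every $r\in(0,2]$, at most $Lr^{-D}$ bins of $\mathcal P(r)$ have a closure that meets $\partial S$.

**(P$_f$)** $F(B(x,\epsilon))\ge m\epsilon^{d+\gamma}$ whenever $B(x,\epsilon)\subset\mathrm{int}(S)$.

**(P$_\mu$)** $\mu(B(x,\epsilon))\le M\epsilon^{d+\beta}$ for all $x\in\partial S$ and $\epsilon>0$.

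Let $\mathcal F$ be the class of pairs $(F,\mu)$ satisfying them. Lebesgue measure corresponds to $\beta=0$ and $M=w_d$.

The setting of Baíllo and Cuevas is $D=d-1$ and $\beta=\gamma$, with (P$_\mu$) required only for small $\epsilon$. Their bin count is imposed along the widths $n^{-\delta}$. Since consecutive widths are comparable, it is equivalent to (B$_{d-1}$) for some $L$. They also assume that $f$ is bounded and that $\mu$ is absolutely continuous with respect to $F$ on $S$. We need neither assumption here.

### 2.2 Rates of convergence: upper and lower bounds

We first recall a standard count. If no vertex of a graph has more than $\chi$ neighbours, then for each vertex $v$

$$\sharp\{\text{connected sets containing }v\text{ with at most }s\text{ vertices}\}\le\sum_{j\le s}\binom{\chi s}{j}\le(e\chi)^s. \tag{1}$$

Indeed, a breadth-first search of such a set inspects at most $\chi s$ edges, and the set is determined by the inspections that add a vertex. If $v$ is the root of a tree, $\chi$ may be taken to be the number of children.

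The rate in the next result is $n^{-\alpha}$, where

$$\alpha=\frac{d+\beta-D}{d+\gamma}.$$

In the setting of Baíllo and Cuevas, $\alpha=(\gamma+1)/(d+\gamma)$. We will use the constant

$$C_0=(2\sqrt d)^{d+\beta}\Big(1+2^{d+1}+\sum_{k\ge0}2^{k(d+\beta)-(3^k-1)/2}\Big).$$

**Theorem 1:**

a) *Let $(F,\mu)\in\mathcal F$. With probability one, for all $h\in(0,1]$,*

$$\mu(\tilde S_n\setminus S)\le C_0LMh^{d+\beta-D}. \tag{2}$$

*If moreover $h\ge h_n:=2\{(3d+\beta+1)/(mn)\}^{1/(d+\gamma)}$, then*

$$E\,\mu(S\setminus\tilde S_n)\le C_0LMh^{d+\beta-D}. \tag{3}$$

*Hence $\sup_{\mathcal F}E\,d_\mu(\tilde S_n(h_n),S)=O(n^{-\alpha})$. If (P$_\mu$) holds only for $\epsilon<\epsilon_0$, we still have $d_\mu(\tilde S_n(h_n),S)=O_P(n^{-\alpha})$.*

b) *Assume that $m\le w_d/8$, $M\ge w_d$ and $L\ge L_1$, where $L_1$ depends only on $d$ and $D$. There is $c>0$ such that, for large $n$, every estimator $S_n^*$, even one depending on $\mu$, satisfies*

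$$\sup_{\mathcal F}E\,d_\mu(S_n^*,S)\ge cn^{-\alpha}.$$

c) *Under the assumptions of (b), there is $c>0$ such that, for large $n$,*

$$\inf_{0<h\le1}\ \sup_{\mathcal F}E\,d_\mu(S_n(h),S)\ge c\,(\log n/n)^{\alpha}.$$

*Both lower bounds remain true if we require $f\le2$ and, when $\beta=0$, $\mu=\mathrm{Leb}$.*

**Proof:** a) For a family $W$ of blank bins in a cube $Q$, let $c_Q(W)$ be the number of cubes of positive level that lie in $Q$ (including $Q$ itself) and contain a bin of $W$. Induction on the level gives

$$V(Q)=\max_W\{\sharp W-c_Q(W)\}, \tag{4}$$

where the empty family is allowed.

Call a cube *regular* if its closure misses $\partial S$. That closure then lies in $\mathrm{int}(S)$ or in $S^c$. The root is not regular, and it is partitioned into the non-regular bins and the maximal regular cubes. The former have total measure at most $Lh^{-D}M(\sqrt d\,h)^{d+\beta}$. Let $\mathcal W_k$ be the family of maximal regular cubes of level $k$. Their parents are not regular, so

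$$\sharp\mathcal W_k\le2^dLh^{-D},\qquad \mu(Q)\le M(2\sqrt d\,2^kh)^{d+\beta}\quad(Q\in\mathcal W_k). \tag{5}$$

Consider first the exterior cubes, on the almost sure event that all the observations lie in $S$. Let $e_k$ be the number of cubes in $\mathcal W_k$ that lie in $S^c$ and meet $\tilde S_n$. An entirely blank cube of level $j$ has score $v_j$, where $v_0=1$ and $v_j=2^dv_{j-1}-1\ge3^j$. This score is attained in (4) by taking all its bins. So none of the $e_k$ cubes contains a cube of score zero, and each must be strictly contained in one.

The maximal cubes of score zero are disjoint. Apply (4) to each of them, taking for $W$ all the bins of those of the $e_k$ cubes that it contains, and add up. Every strict ancestor of a cube in $\mathcal W_k$ is non-regular. Therefore, for any integer $s\ge0$,

$$3^ke_k\le\sum_{j>k}\min\{e_k,\,L(2^jh)^{-D}\}\le se_k+Lh^{-D}2^{-s},$$

where we have used $D\ge1$. The choice $s=(3^k-1)/2$ yields

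$$e_k\le Lh^{-D}2^{-(3^k-1)/2}. \tag{6}$$

Multiplying by the bound on $\mu(Q)$ in (5), summing over $k$ and adding the non-regular bins, we get (2).

Now let $h\ge h_n$ and let $Q\in\mathcal W_k$ lie in $S$. Apply (P$_f$) to the balls inscribed in the bins. Any $w$ given bins of $Q$ are then all blank with probability at most

$$\exp\{-wnm(h/2)^{d+\gamma}\}\le e^{-w(3d+\beta+1)}.$$

If $Q\not\subseteq\tilde S_n$, then $V(Q)>0$. By (4) there is a family $W$ of $w$ blank bins with $w>c_Q(W)\ge k$. These bins and their ancestors in $Q$ form a subtree with fewer than $2w$ vertices, and this subtree determines $W$. By (1),

$$P\{Q\not\subseteq\tilde S_n\}\le\sum_{w>k}\big(e^24^de^{-(3d+\beta+1)}\big)^w\le\sum_{w>k}2^{-w(d+\beta+1)}\le2^{-k(d+\beta+1)}. \tag{7}$$

The second inequality holds because $3d+\beta+1\ge7$ and $(e/2)^7>e^2$. Combining (5) and (7) gives (3).

Finally, let $h=h_n$ and suppose that (P$_\mu$) holds only for $\epsilon<\epsilon_0$. The count in (5) and the bounds (6) and (7) do not involve $\mu$. They show that the expected number of maximal regular cubes that meet $\tilde S_n\Delta S$ and satisfy $2\sqrt d\,2^kh\ge\epsilon_0$ is $O(h^{d+\beta+1-D})=o(1)$. The other cubes and the non-regular bins contribute an expected error $O(n^{-\alpha})$, as before. Markov's inequality gives the last assertion.

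b) We begin with a Bayesian bound that will also serve in Section 3. Let $U_1,\dots,U_T$ be disjoint subsets of a set $S_0$, and let $g\ge0$. Assume that $\mu(U_i)=u$ and $\int_{U_i}g=q$ for all $i$. Assume also that, for every set $I$ of $N$ indices, $S_I=S_0\setminus\bigcup_{i\in I}U_i$ is the support of the probability density $g\,\mathbb I_{S_I}$. We claim that, for any estimator,

$$(T-N)(1-q)^n\ge2N\quad\Longrightarrow\quad\max_{\sharp I=N}E_I\,d_\mu(S_n^*,S_I)\ge(N-2)u. \tag{8}$$

To see this, draw $I$ uniformly and let $I^*$ be the set of indices $i$ for which $U_i$ contains no observation. The likelihood is $\mathbb I\{I\subseteq I^*\}\prod_jg(X_j)$, so the posterior is uniform over the subsets of $I^*$ of size $N$. If $\sharp I^*\ge2N$, every point of $\bigcup_{i\in I^*}U_i$ is misclassified with posterior probability at least $N/\sharp I^*$. The posterior risk is then at least $Nu$.

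Given $I$, the variable $\sharp I^*-N$ is a sum of indicators, and its mean is $(T-N)(1-q)^n\ge2N$. Its variance does not exceed its mean, since $(1-2q)^n\le(1-q)^{2n}$. Chebyshev's inequality gives $P\{\sharp I^*<2N\}\le2/N$, which proves (8).

Now take $T$ cubes of side $r$ with disjoint interiors in $[1/3,2/3]^d$, and let $U_1,\dots,U_T$ be the concentric open balls of radius $r/4$. Put $S_0=[0,1]^d$ and $G=S_0\setminus\bigcup_iU_i$. If $\epsilon\ge r$ and $U_i$ meets $B(x,\epsilon)$, the concentric open ball of radius $r/2$ lies in $B(x,7\epsilon/4)$. These doubled balls are disjoint, so

$$\mathrm{Leb}(B(x,\epsilon)\cap G)\ge\{1-(7/8)^d\}w_d\epsilon^d\ge w_d\epsilon^d/8\quad\text{if }\epsilon\ge r,\ B(x,\epsilon)\subseteq S_0. \tag{9}$$

Let $f_I$ be the density on $S_I$ that equals $r^\gamma$ on the balls $U_i$, $i\notin I$, and is constant on $G$. The constant depends on $I$ only through $\sharp I$ and belongs to $[1,9/8]$. Condition (P$_f$) holds with $m=w_d/8$: use $f_I\ge r^\gamma$ when $\epsilon<r$, and (9) otherwise.

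To place the cubes, start from $[1/3,2/3]^d$ and repeatedly replace each cube by its $2^d$ corner cubes, reduced by the factor $2^{-d/D}<1/2$. A generation with side $r$ has $T=(3r)^{-D}$ cubes. Let $\Sigma=\partial S_0\cup\bigcup_i\partial U_i$. Uniformly in $r$, this set meets $O(s^{-D})$ closed bins of any width $s\le2$. For $s\ge r$, cover the spheres by a generation whose side is comparable to $s$. For $s<r$, the spheres meet $O(T(r/s)^{d-1})=O(s^{-D})$ bins. The faces of $S_0$ add $O(s^{1-d})$ bins. Thus every $S_I$ satisfies (B$_D$) with a constant $L_1(d,D)$.

The measure $\mu(dx)=\mathrm{dist}(x,\Sigma)^\beta dx$ does not depend on $I$ and satisfies (P$_\mu$) with $M=w_d$. Moreover $u=\mu(U_i)$ is a constant multiple of $r^{d+\beta}$.

Choose the first generation for which $q=w_d4^{-d}r^{d+\gamma}\le1/(2n)$, and take $N=\lfloor T/5\rfloor$. Then $r\asymp n^{-1/(d+\gamma)}$ and $(1-q)^n\ge1/2$. So (8) applies and gives a bound of order $r^{d+\beta-D}\asymp n^{-\alpha}$.

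c) Let $h_0=(\kappa\log n/n)^{1/(d+\gamma)}$, where $2(16\sqrt d)^\gamma\kappa=\alpha/2$.

If $h\ge h_0$, use the construction in (b) with the first generation such that $r\le h/6$, and remove all the balls. The closure of a bin meeting some $U_i$ contains a ball of radius $h/6$ included in $S_0$. By (9), and since $nh^d\ge\kappa\log n$, that bin is marked with probability at least $1/2$ for large $n$. The risk is therefore at least $Tu/2\ge ch_0^{d+\beta-D}$.

If $h<h_0$, tile $[1/3,2/3]^d$ with cubes of side $r\in[8\sqrt d\,h_0,16\sqrt d\,h_0]$. Use the corresponding density $f_\emptyset$, whose support is $S_0$, and take $\mu(dx)=\mathrm{dist}(x,\partial S_0)^\beta dx$. The points within $r/8$ of the center of some $U_i$ form a set whose measure is bounded away from zero. The bin of each such point lies in $U_i$, so it is blank with probability

$$(1-r^\gamma h^d)^n\ge\exp(-2nr^\gamma h_0^d)\ge n^{-\alpha/2}.$$

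The risk is now at least $cn^{-\alpha/2}$, which completes the proof. $\square$

Since (2) holds for all widths at once, a simple rule adapts to $\gamma$ and $m$ when $\mu=\mathrm{Leb}$.

**Corollary:** *Assume (B$_D$) and (P$_f$), and let $\Lambda\ge2C_0w_dL$, with $C_0$ computed for $\beta=0$. Let $\hat h$ maximize $\mathrm{Leb}(\tilde S_n(h))-\Lambda h^{d-D}$ over the widths $h=2^{-j}\in[1/n,1]$. Then, for large $n$,*

$$E\,d_{\mathrm{Leb}}(\tilde S_n(\hat h),S)\le C\Lambda\,n^{-(d-D)/(d+\gamma)},$$

*where $C$ depends only on $d$, $D$, $\gamma$ and $m$.*

**Proof:** For any bounded Borel set $S'$ we have $d_{\mathrm{Leb}}(S',S)=\mathrm{Leb}(S)-\mathrm{Leb}(S')+2\,\mathrm{Leb}(S'\setminus S)$. By (2) and the definition of $\hat h$, every candidate $h$ satisfies

$$d_{\mathrm{Leb}}(\tilde S_n(\hat h),S)\le\mathrm{Leb}(S)-\mathrm{Leb}(\tilde S_n(\hat h))+\Lambda\hat h^{d-D}\le\mathrm{Leb}(S\setminus\tilde S_n(h))+\Lambda h^{d-D}.$$

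Apply (3) to the candidate in $[h_n,2h_n)$. $\square$

If no bound on $L$ is available, one may let $\Lambda\to\infty$ as slowly as desired.

## 3 Estimation of an Image of Finite Perimeter: The Filled H-Shape

We now take $\mu=\mathrm{Leb}$ and allow $S$ to lie anywhere in $\mathbb R^d$. Let $\mathrm{TV}(u)$ be the total variation of the distributional gradient of $u\in L^1(\mathbb R^d)$. The perimeter of $S$ is $\mathrm{Per}(S)=\mathrm{TV}(\mathbb I_S)$. For $0<a\le b$ and $L>0$, let $\mathcal G=\mathcal G(L,a,b)$ be the class of compactly supported distributions such that

$$\mathrm{Per}(S)\le L,\qquad a\le f\le b\ \text{ a.e. on }S.$$

Uniform sampling corresponds to $a=b$.

Every distribution covered by Theorem 1(b) of Baíllo and Cuevas with $\gamma=0$ belongs to one of these classes. Indeed, under (B$_{d-1}$) we have $\mathrm{Leb}(\partial S)=0$, and the unions of interior bins converge to $S$ in measure with bounded perimeters. Also, (P$_f$) bounds $f$ from below by Lebesgue's differentiation theorem. On the other hand, a set of finite perimeter can have a topological boundary of positive volume.

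Let us recall the tools we need (see Ambrosio, Fusco and Pallara 2000, Ch. 3). The functional TV is lower semicontinuous in $L^1$, and the product rule holds when one factor is Lipschitz. Let $\nu=|\nabla\mathbb I_S|$ be the perimeter measure, whose total mass is $\mathrm{Per}(S)$. Every open cube $Q$ of side $s$ satisfies

$$\min\{\mathrm{Leb}(Q\cap S),\mathrm{Leb}(Q\setminus S)\}\le c_d\,s\,\nu(Q), \tag{10}$$

where $c_d$ depends only on $d$. We also use the sharp Sobolev inequality (Federer and Fleming 1960): for $u\in L^1(\mathbb R^d)$,

$$\sigma_d\|u\|_{d/(d-1)}\le\mathrm{TV}(u),\qquad\sigma_d=d\,w_d^{1/d}. \tag{11}$$

In particular, the *isoperimetric deficit* $\mathrm{Def}(S)=\mathrm{Per}(S)-\sigma_d\mathrm{Leb}(S)^{1-1/d}$ is nonnegative. Finally, multinomial counts are negatively associated (Joag-Dev and Proschan 1983). So two events that are decreasing in the counts of disjoint families of bins have nonpositive covariance.

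The estimator fills the small groups of blank bins. This is a variant of the morphological area closing, which Coupier, Desolneux and Ycart (2005) used with a statistical threshold to denoise images; see also the percolation approach of Langovoy and Wittich (2011). Here we need a wider notion of neighbourhood and a different threshold. For $n\ge16$ put

$$\lambda=(\log\log n)^2,\qquad h=(\lambda/n)^{1/d},\qquad K=\lceil\lambda^2\rceil,$$

$$\bar k=\lceil\lambda^{-2/3}\log n\rceil,\qquad l=\lceil\lambda^{-3/2}\log n\rceil,\qquad t=n^{1-1/d}(\log n)^{d+1}.$$

Two bins of $\mathcal P(h)$ are *neighbours* if their indices differ by at most $K$ in every coordinate. A *cluster* is a connected component of the blank bins for this relation. For $1\le k\le\bar k$, let $S_n^{[k]}$ be the union of $S_n$ and the clusters with fewer than $k$ bins. There are finitely many such clusters, because each has a marked neighbour. Let $H_k$ be the number of bins in $S_n^{[\bar k]}\setminus S_n^{[k]}$. The *filled H-shape* $\hat S_n$ is defined by

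$$\tilde k=\min\{k:H_k\le t\},\qquad\hat k=\min\{\tilde k+l,\bar k\},\qquad\hat S_n=S_n^{[\hat k]}.$$

It does not depend on $L$, $a$ or $b$.

**Theorem 2:** *Let*

$$r_n=\Big(\frac{\log n}{d\,w_d\,a\,n}\Big)^{1/d},\qquad L_0=\sigma_d\,b^{-(d-1)/d}.$$

a) *Uniformly over $F\in\mathcal G$,*

$$E\,d_{\mathrm{Leb}}(\hat S_n,S)\le\Big(\frac{\mathrm{Def}(S)}{d}+o(1)\Big)r_n.$$

b) *If $L>L_0$, then, with the infimum taken over all estimators,*

$$\lim_{n\to\infty}r_n^{-1}\inf_{S_n^*}\sup_{\mathcal G}E\,d_{\mathrm{Leb}}(S_n^*,S)=\lim_{n\to\infty}r_n^{-1}\sup_{\mathcal G}E\,d_{\mathrm{Leb}}(\hat S_n,S)=\frac{L-L_0}{d}.$$

c) *For each fixed $F\in\mathcal G$, $E\,d_{\mathrm{Leb}}(\hat S_n,S)=o(r_n)$.*

**Proof:** a) Throughout, $n$ is large and the remainder terms depend only on $d$, $L$, $a$ and $b$. Note that any power of $\lambda$ times $n^{-1/d}$ is $o(r_n)$.

*Marked bins outside $S$.* A bin $A$ is marked with probability at most $nb\,\mathrm{Leb}(A\cap S)$. By (10),

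$$E\,\mathrm{Leb}(S_n\setminus S)\le nb\sum_A\mathrm{Leb}(A\cap S)\,\mathrm{Leb}(A\setminus S)\le c_dbL\lambda h=o(r_n). \tag{12}$$

*Blank bins inside $S$.* Call $A$ *full* if $\mathrm{Leb}(A\setminus S)\le h^d/\lambda$. Any $j$ given full bins are all blank with probability at most $p^j$, where $p=e^{-a(\lambda-1)}$. This $p$ tends to zero faster than any power of $1/\log n$. Let $R=K\bar k=(\log n)^{1+o(1)}$. Call $A$ *deep* if the block of $(2R+1)^d$ bins centered at $A$ consists of full bins.

If $A$ is not full, then $\mathrm{Leb}(A\cap S)\le\lambda\min\{\mathrm{Leb}(A\cap S),\mathrm{Leb}(A\setminus S)\}$. By (10), the part of $S$ in such bins has volume at most $c_dL\lambda h$. If $A$ is full but not deep, its block meets both $S$ and $S^c$ in volume at least $h^d/\lambda$. Each point lies in at most $(2R+1)^d$ blocks, so (10) bounds the total volume of these bins by $c_dL\lambda(2R+1)^{d+1}h$. Each of them is blank with probability at most $p$. Hence the volume $\xi$ of the part of $S$ in blank bins that are not deep satisfies $E\xi=o(r_n)$.

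Let $Y_k$ be the number of deep bins in clusters with at least $k$ bins, and let $y_k=EY_k$. For every $k\le\bar k$,

$$\mathrm{Leb}(S\setminus S_n^{[k]})\le h^dY_k+\xi. \tag{13}$$

A deep bin $A$ is counted in $Y_k$ exactly when it belongs to a connected set of $k$ blank bins. Call this event $\mathcal E_k(A)$. For $k\le\bar k$ any such set lies in the block of $A$, so its bins are full. With $\chi=(2K+1)^d$, we claim that

$$y_k\le n(e\chi p)^k,\qquad\mathrm{Var}\,Y_k\le(4R+1)^dy_k,\qquad y_{k+l}\le(e\chi)^{\bar k}p^l\,y_k, \tag{14}$$

the last inequality for $k+l\le\bar k$.

The first inequality follows from (1), as there are at most $n$ full bins. The second follows from negative association, since $\mathcal E_k(A)$ is decreasing in the counts of the block of $A$. For the third, any connected set $\Gamma\ni A$ of $k+l$ bins contains a connected set $\Gamma'\ni A$ of $k$ bins, and

$$P\{\Gamma\text{ is blank}\}\le(1-F(\Gamma'))^n(1-F(\Gamma\setminus\Gamma'))^n\le P(\mathcal E_k(A))\,p^l .$$

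It remains to sum over $\Gamma$, using (1), and then over $A$.

Define $k^*=\lceil(1+\lambda^{-1/2})\log n/(da\lambda)\rceil$. Since $\log(e\chi p)=-a\lambda+O(\log\lambda)$, we have

$$y_{k^*}\le n^{1-1/d},\qquad y_{\bar k}\le1/n,\qquad k^*+l\le\bar k,\qquad(k^*+l)h^d\sim w_dr_n^d. \tag{15}$$

*The part of $S$ that is missed.* Let $k_0\le k^*$ be the least $k\ge1$ with $y_k\le2t$. If $\tilde k<k_0$, then $k_0>1$ and $Y_{k_0-1}-Y_{\bar k}\le H_{k_0-1}\le t$, whereas $y_{k_0-1}>2t$. By (14), (15) and Chebyshev's inequality,

$$P\{\tilde k<k_0\}\le\frac1n+\frac{2(4R+1)^d}{t}=o(r_n),$$

where we have used $1-1/d\ge1/d$. Otherwise $\hat k\ge k_0+l$. As $\mathrm{Leb}(S)\le1/a$, it follows from (13) and (14) that

$$E\,\mathrm{Leb}(S\setminus\hat S_n)\le o(r_n)+2th^d(e\chi)^{\bar k}p^l=o(r_n). \tag{16}$$

For the last step, note that $th^d=\lambda n^{-1/d}(\log n)^{d+1}$ and that $\log\{(e\chi)^{\bar k}p^l\}\sim-a\log n/\log\log n$.

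*The part of $S^c$ that is filled.* For each cluster $\Gamma$ with fewer than $\bar k$ bins, identified with the union of its bins, put

$$\phi_\Gamma(x)=\max\{0,\ 1-2\,\mathrm{dist}(x,\Gamma)/(Kh)\},$$

and let $\phi=\sum_\Gamma\phi_\Gamma$. Distinct clusters are at distance at least $Kh$. So the sets $\{\phi_\Gamma>0\}$ are disjoint, $0\le\phi\le1$, and $\{0<\phi<1\}\subseteq S_n$. By (12), the variable $Z=\int_{S^c}|\nabla\phi|$ satisfies

$$EZ\le\frac{2}{Kh}E\,\mathrm{Leb}(S_n\setminus S)=O(1/\lambda). \tag{17}$$

Applying (11) and the product rule to $\phi_\Gamma\mathbb I_{S^c}$, we obtain

$$\sigma_d\,\mathrm{Leb}(\Gamma\setminus S)^{1-1/d}\le\int\phi_\Gamma\,d\nu+\int_{S^c}|\nabla\phi_\Gamma|.$$

If $\Gamma$ has fewer than $k$ bins, then $\mathrm{Leb}(\Gamma\setminus S)^{1/d}\le k^{1/d}h$. Summing over the clusters we find that, simultaneously for all $k\le\bar k$,

$$\mathrm{Leb}(S_n^{[k]}\setminus S)\le\mathrm{Leb}(S_n\setminus S)+\frac{k^{1/d}h}{\sigma_d}\Big(\int\phi\,d\nu+Z\Big). \tag{18}$$

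Next, $u_n=\mathbb I_S+\phi\,\mathbb I_{S^c}$ has gradient $(1-\phi)\nabla\mathbb I_S+\mathbb I_{S^c}\nabla\phi$. Since $u_n\ge\mathbb I_S$, another application of (11) gives

$$\int\phi\,d\nu\le\mathrm{Per}(S)-\mathrm{TV}(u_n)+Z\le\mathrm{Def}(S)+Z. \tag{19}$$

We still have to bound $\hat k$ from above. Observe that $\bar k^{1/d}h=O(\lambda^{1/(3d)}r_n)$ and

$$h^dH_{k^*}\le\mathrm{Leb}(S_n^{[\bar k]}\setminus S)+\mathrm{Leb}(S\setminus S_n^{[k^*]}).$$

By (12), (13), (15), (17) and (18), the right-hand side has mean $O(\lambda^{1/(3d)}r_n)$. Thus $EH_{k^*}=O(nr_n)$, and Markov's inequality gives

$$P\{\tilde k>k^*\}=P\{H_{k^*}>t\}=O((\log n)^{-d}).$$

Now use (18) with $k=\hat k$. We get

$$E\,\mathrm{Leb}(\hat S_n\setminus S)\le o(r_n)+\frac{(k^*+l)^{1/d}h}{\sigma_d}\,E\!\int\phi\,d\nu+\frac{\bar k^{1/d}h}{\sigma_d}\big(L\,P\{\tilde k>k^*\}+EZ\big).$$

The last term is $o(r_n)$. In view of (15) and (16),

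$$E\,d_{\mathrm{Leb}}(\hat S_n,S)\le\frac{r_n}{d}\,E\!\int\phi\,d\nu+o(r_n). \tag{20}$$

Part (a) follows from (17), (19) and (20).

b) Since $\mathrm{Leb}(S)\ge1/b$, we have $\mathrm{Def}(S)\le L-L_0$ on $\mathcal G$. So (a) provides the upper bound.

For the lower bound, fix $\epsilon\in(0,1)$ and choose $v\in(0,1/b)$ so small that

$$\sigma_d(v+1/b)^{1-1/d}\le L_0+\epsilon(L-L_0).$$

Put

$$r=(1-\epsilon)r_n,\qquad N=\Big\lfloor\frac{(1-\epsilon)(L-L_0)}{d\,w_dr^{d-1}}\Big\rfloor .$$

In the interior of a ball $B_0$ of volume $v$, place $T\asymp r^{-d}$ open balls $U_i$ of radius $r$ with disjoint closures. Let $S_0\supset B_0$ be the concentric closed ball determined by

$$a(v-Nw_dr^d)+b(\mathrm{Leb}(S_0)-v)=1.$$

Take $g=a$ on $B_0$ and $g=b$ on $S_0\setminus B_0$. For $\sharp I=N$, the function $g\,\mathbb I_{S_I}$ is a density. As $\mathrm{Leb}(S_0)\le v+1/b$, we have $\mathrm{Per}(S_I)=\mathrm{Per}(S_0)+Nd\,w_dr^{d-1}\le L$. So all these distributions belong to $\mathcal G$.

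Here $q=aw_dr^d$ and $(1-q)^n\sim n^{-(1-\epsilon)^d/d}$, while $T/N\asymp(n/\log n)^{1/d}$. Therefore $(T-N)(1-q)^n/N\to\infty$. By (8), the minimax risk is eventually at least

$$(N-2)w_dr^d\sim(1-\epsilon)^2\,\frac{L-L_0}{d}\,r_n .$$

Letting $\epsilon\to0$ proves (b).

c) By (18), $\|u_n-\mathbb I_S\|_1\le\mathrm{Leb}(S_n^{[\bar k]}\setminus S)\to0$ in probability. For fixed $S$, lower semicontinuity shows that the positive part of $\mathrm{Per}(S)-\mathrm{TV}(u_n)$ tends to zero in probability. By (17) and (19), so does $\int\phi\,d\nu$. This integral is bounded by $L$, so its mean also tends to zero, and (20) gives the result. $\square$

## 4 Concluding Remarks

Both estimators use only the pattern of marked bins, and the lower bounds show that this pattern is enough. It yields the optimal rate under a box-counting condition (Section 2) and the optimal constant under a perimeter bound (Section 3).

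For a density bounded away from zero and infinity, and $\mu=\mathrm{Leb}$, the two restrictions lead to different rates: $n^{-1/d}$ under (B$_{d-1}$) and $(\log n/n)^{1/d}$ under a perimeter bound. A bin count valid at all scales forces numerous small holes to lie close together, where they can be detected jointly. A perimeter bound allows them to be scattered. A scattered spherical hole of radius below $r_n$ is then lost among the accidental gaps in the sample. The constant in Theorem 2 is the perimeter $L-L_0$ available for such holes, multiplied by their ratio $r_n/d$ of volume to surface.

The constants and auxiliary sequences have been chosen to simplify the proofs, and we make no claim about their performance for moderate sample sizes. We have not determined the exact constant in Theorem 1, nor whether the Corollary has an analogue for $\beta>0$.

## References

Ambrosio, L., Fusco, N. and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press.

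Baíllo, A. and Cuevas, A. (2006). Image estimators based on marked bins. *Statistics*, 40, 277-288.

Biau, G., Cadre, B. and Pelletier, B. (2008). Exact rates in density support estimation. *J. Multivariate Anal.*, 99, 2185-2207.

Coupier, D., Desolneux, A. and Ycart, B. (2005). Image denoising by statistical area thresholding. *J. Math. Imaging Vision*, 22, 183-197.

Derrida, B. and Retaux, M. (2014). The depinning transition in presence of disorder: a toy model. *J. Stat. Phys.*, 156, 268-290.

Devroye, L. and Wise, G. L. (1980). Detection of abnormal behavior via nonparametric estimation of the support. *SIAM J. Appl. Math.*, 38, 480-488.

Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Ann. Statist.*, 25, 1870-1911.

Federer, H. and Fleming, W. H. (1960). Normal and integral currents. *Ann. of Math.*, 72, 458-520.

Härdle, W., Park, B. U. and Tsybakov, A. B. (1995). Estimation of non-sharp support boundaries. *J. Multivariate Anal.*, 55, 205-218.

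Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.*, 11, 286-295.

Klemelä, J. (2004). Complexity penalized support estimation. *J. Multivariate Anal.*, 88, 274-297.

Korostelev, A. P., Simar, L. and Tsybakov, A. B. (1995). Efficient estimation of monotone boundaries. *Ann. Statist.*, 23, 476-489.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer, New York.

Langovoy, M. A. and Wittich, O. (2011). Detection of objects in noisy images and site percolation on square lattices. arXiv:1102.4803.

Mammen, E. and Tsybakov, A. B. (1995). Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.*, 23, 502-524.

Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. *Ann. Statist.*, 44, 255-287.

Ray Chaudhuri, A., Basu, A., Bhandari, S. K. and Chaudhuri, B. B. (1999). An efficient approach to consistent set estimation. *Sankhyā Ser. B*, 61, 496-513.

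Scott, C. and Nowak, R. (2006). Learning minimum volume sets. *J. Mach. Learn. Res.*, 7, 665-704.

Singh, A., Scott, C. and Nowak, R. (2009). Adaptive Hausdorff estimation of density level sets. *Ann. Statist.*, 37, 2760-2782.
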